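# The oracle complexity exponent of nearly consistent split systems of nonsmooth minimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A split system of minimization problems asks for a common minimizer of $N$ convex functions on $\mathbb R^d$ whose image under a linear operator $A$ minimizes $M$ further convex functions. We assume only that some point of norm at most $R$ has proximal residual at most $\varepsilon$, and we ask how many proximal evaluations are needed to reach a residual $r>\varepsilon$. Fix $\varepsilon,R,r$ and a bound on $\|A\|$, and let $N\ge4$, $M\ge2$ and $\log(NM)=o(d)$. We determine the exact exponential growth rate of the worst-case number of evaluations as $d\to\infty$. It is given by an explicit maximization in one variable. The lower bound holds for randomized methods that also see function values. The upper bound is attained by a deterministic method that uses only firm nonexpansiveness. Only oracle calls are counted, not running time.

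**MSC:** 90C25; 90C60; 47H09

**Keywords:** Split system of minimization problems; Proximal residual; Inconsistent problem; Oracle complexity

## 1. Introduction

Let $f$ be a proper, convex and lower semicontinuous function on a real Hilbert space. Its minimizers are the fixed points of

$$\operatorname{prox}_{\lambda f}(x)=\arg\min_y\Big\{f(y)+\frac1{2\lambda}\|x-y\|^2\Big\},\qquad\lambda>0,$$

so $\|x-\operatorname{prox}_{\lambda f}x\|$ is a computable measure of optimality.

Given such functions $f_1,\dots,f_N$ on $H_1$ and $g_1,\dots,g_M$ on $H_2$, and a bounded linear operator $A:H_1\to H_2$, the *split system of minimization problems* (SSMP) of Gebrie and Wangkeeree [8] is to find

$$\bar x\in\bigcap_{i=1}^N\arg\min f_i\quad\text{with}\quad A\bar x\in\bigcap_{j=1}^M\arg\min g_j. \tag{1.1}$$

Moudafi and Thakur [11] treated the case $N=M=1$. Gebrie, Taddele and Yimer [7] proposed a self-adaptive method for the minimum norm solution of (1.1). Its step sizes are governed by the sums $h_j+l$, where

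**(A1)** $l(x)=\max_i\frac12\|(I-\operatorname{prox}_{\lambda f_i})x\|^2$;

**(A2)** $h_j(x)=\frac12\|(I-\operatorname{prox}_{\lambda g_j})Ax\|^2$.

Accordingly, we define the *residual* by

**(A3)** $\operatorname{res}(x)=\max_j\sqrt{2\,(h_j(x)+l(x))}$.

The works [7, 8, 11] assume that the residual vanishes somewhere. With perturbed data one can expect only a point $z$ with $\|z\|\le R$ and $\operatorname{res}(z)\le\varepsilon$. For indicator functions the residual is convex, so it can still be minimized efficiently. In general it is not convex: $f=|\cdot|$ and $\lambda=1$ already give $l(x)=\frac12\min\{x^2,1\}$.

The closest earlier work that we know is by Combettes and Woodstock [4]. They relax inconsistent firmly nonexpansive equations to a variational inequality, which avoids a nonconvex least-squares problem. Roble [15] studies exact and approximate solvability of systems with prescribed proximal points.

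Complexity results are known for neighbouring problems. These include fixed points of one weakly contracting map [9], approximately convex minimization [14], and approximate critical points of nonconvex functions [1]. For the residual itself, the general bound supplied by Lipschitz continuity is exhaustive search. Put

$$\Lambda=R\sqrt{1+\alpha^2},\qquad\text{where }\|A\|\le\alpha .$$

By Rogers' covering theorem [16], evaluating the residual at $(\Lambda/(r-\varepsilon))^{d}e^{o(d)}$ points of $\mathbb R^d$ reaches any level $r\in(\varepsilon,\varepsilon+\Lambda)$.

**Question:** How much does convexity of the $f_i$ and $g_j$ save over exhaustive search? What is the exact cost, on the exponential scale, of each residual level $r>\varepsilon$?

We answer this for $N\ge4$, $M\ge2$ and $\log(NM)=o(d)$. For $0\le\kappa\le1$, define $\rho(\kappa)>0$ by

$$\rho(\kappa)^2=\max_{0\le b\le\min\{\varepsilon,\Lambda\}}F_\kappa(b),\qquad F_\kappa(b)=\Big(\sqrt{\varepsilon^2-b^2}+\kappa\sqrt{b(\Lambda-b)}\Big)^2+(1-\kappa^2)b^2. \tag{1.2}$$

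Theorem 3.1 says that, for $0<\kappa\le1$, the level $r=\rho(\kappa)$ costs $\kappa^{-d}e^{o(d)}$ proximal evaluations in the worst case. When $\varepsilon\ll r<\sqrt{\varepsilon\Lambda}$, the base $1/\kappa$ is close to $\sqrt{\varepsilon\Lambda}/r$, compared with about $\Lambda/r$ for exhaustive search.

Several of our tools are borrowed. The upper bound searches in Minty-type coordinates [10], in the spirit of Dudley's approximation of convex bodies [6]. It uses the test channel of rate–distortion theory [5] and Maurey's sampling argument [13]. Candidate elimination guided by Brouwer's theorem appears, for a different problem, in [3]. The lower bound hides a random direction, as is usual in information-based complexity [12, 14].

The new steps are the sharp inequality of Lemma 3.2, a search that handles all $NM$ pairs of functions at the exponential cost of a single pair, and convex functions that match the resulting bound.

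Section 2 collects the tools. Section 3 contains the algorithm and both bounds. Section 4 evaluates (1.2) in an example.

## 2. Preliminary

Replacing each function by $\lambda$ times itself, we take $\lambda=1$ and write $Q_f=I-\operatorname{prox}_f$. We use the following standard facts [2].

(i) $Q_f$ is firmly nonexpansive: $\|Q_fx-Q_fy\|^2\le\langle Q_fx-Q_fy,x-y\rangle$.

(ii) If $e\in\partial f(p)$, then $Q_f(p+e)=e$.

(iii) If $C$ is closed and convex and $p=P_Cx$, then $\langle x-p,y-p\rangle\le0$ for all $y\in C$.

Let $\Delta_m$ be the probability simplex in $\mathbb R^m$. For vectors $v_1,\dots,v_m$ and $\omega\in\Delta_m$, write $v_\omega=\sum_k\omega_kv_k$. The set $\Gamma_L=\{\omega\in\Delta_m:L\omega\in\mathbb Z^m\}$ has at most $m^L$ elements.

**Lemma 2.1** (Maurey [13]). *Let $v_1,\dots,v_m$ be vectors of norm at most $B$ in a Hilbert space, and let $\pi\in\Delta_m$. Some $\omega\in\Gamma_L$ with $\operatorname{supp}\omega\subset\operatorname{supp}\pi$ satisfies $\|v_\omega-v_\pi\|\le B/\sqrt L$.*

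*Proof.* The empirical distribution $\omega$ of $L$ independent samples from $\pi$ satisfies $\mathbb E\|v_\omega-v_\pi\|^2\le B^2/L$. ∎

**Lemma 2.2.** *Let $w$ be uniform on the unit sphere of $\mathbb R^n$, $n\ge2$. For $u\in\mathbb R^n$ and $0<c<1$,*

$$\mathbb P\{\langle w,u\rangle>c\|u\|\}\le\tfrac12(1-c^2)^{(n-1)/2}.$$

*Proof.* For $u\ne0$ the probability is $I(\sqrt{1-c^2})/(2I(1))$, where $I(\beta)=\int_0^\beta x^{n-2}(1-x^2)^{-1/2}dx$. The substitution $x=\beta y$ gives $I(\beta)\le\beta^{n-1}I(1)$. ∎

**Lemma 2.3.** *Let $\varepsilon,\Lambda>0$ and $0<\kappa\le1$.*

(i) *Every maximizer $b$ in (1.2) satisfies $0<b<\varepsilon$, $b\le\Lambda/2$ and $F_\kappa'(b)=0$.*

(ii) *$\rho(\kappa)^2\le\varepsilon^2+\kappa\varepsilon\Lambda$, with equality for $\kappa=1$.*

(iii) *$\rho$ is continuous and strictly increasing on $[0,1]$, and $\rho(0)=\varepsilon$.*

(iv) *$\kappa\rho(1)\le\rho(\kappa)\le\varepsilon+\kappa\sqrt{\varepsilon\Lambda}$.*

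*Proof.* With $a=\sqrt{\varepsilon^2-b^2}$,

$$F_\kappa(b)=\varepsilon^2+2\kappa a\sqrt{b(\Lambda-b)}+\kappa^2b(\Lambda-2b). \tag{2.1}$$

This decreases strictly for $b\ge\Lambda/2$. Its one-sided derivative is $+\infty$ at $0$, and is $-\infty$ at $\varepsilon$ if $\varepsilon\le\Lambda/2$. This proves (i).

Since $4b(\Lambda-b)+(\Lambda-2b)^2=\Lambda^2$, the Cauchy–Schwarz inequality gives

$$2a\sqrt{b(\Lambda-b)}+b(\Lambda-2b)\le\varepsilon\Lambda,$$

with equality at $b=\varepsilon\Lambda/(\Lambda+2\varepsilon)$. Together with (i), this proves (ii).

The function (2.1) is jointly continuous, and it increases strictly with $\kappa$ when $b$ is as in (i). This proves (iii).

For (iv), use $F_\kappa\ge\kappa^2F_1$ and the triangle inequality $\sqrt{F_\kappa(b)}\le\varepsilon+\kappa\sqrt{b(\Lambda-b)}$. ∎

## 3. Main result

**Assumption 1.** The numbers $\varepsilon,R,\alpha>0$ are fixed, and

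- **(C1)** $H_1=\mathbb R^d$ with $d\ge3$, $H_2$ is finite-dimensional, and $\|A\|\le\alpha$;
- **(C2)** some $z$ with $\|z\|\le R$ satisfies $\operatorname{res}(z)\le\varepsilon$.

A method is given $A,N,M,\varepsilon,R,\alpha$ and a target $r$. In one *call* it chooses a function $\varphi$ among the $f_i$ and $g_j$, a number $\gamma>0$ and a point $u$. It receives $p=\operatorname{prox}_{\gamma\varphi}u$ and $\varphi(p)$. All other computation is free.

Let $T_d(r)$ be the least $T$ for which some randomized method makes at most $T$ calls and, on every problem satisfying Assumption 1, returns $x$ with $\operatorname{res}(x)\le r$ with probability at least $1/2$. The numbers $N$ and $M$ may depend on $d$.

**Theorem 3.1.** *Under Assumption 1, suppose that $N\ge4$, $M\ge2$ and $\log(NM)=o(d)$. For every fixed $r>\varepsilon$,*

$$\lim_{d\to\infty}\frac{\log(1+T_d(r))}{d}=\begin{cases}-\log\rho^{-1}(r),&\varepsilon<r<\rho(1),\\[2pt]0,&r\ge\rho(1),\end{cases}$$

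*where $\rho^{-1}$ is the inverse of the function (1.2). The same limit holds for deterministic methods.*

For both bounds, fix $\kappa\in(0,1)$ and a maximizer $b_1$ of $F_\kappa$. Put

$$c=\sqrt{1-\kappa^2},\qquad a_1=\sqrt{\varepsilon^2-b_1^2},\qquad s_1=a_1+\kappa\sqrt{b_1(\Lambda-b_1)}. \tag{3.1}$$

Then $\rho(\kappa)^2=s_1^2+c^2b_1^2$.

### 3.1. The algorithm and the upper bound

We work in the graph $V=\{(x,Ax):x\in\mathbb R^d\}$, a $d$-dimensional subspace of $H_1\times H_2$. For each of the $m=NM$ pairs $k=(i,j)$, the map

$$G_k(x,u)=(Q_{f_i}x,\,Q_{g_j}u)$$

is firmly nonexpansive. Identifying $x$ with $X=(x,Ax)$, we have $\operatorname{res}(X)=\max_k\|G_kX\|$. All the $G_kX$ are obtained with $N+M$ calls. The point $Z=(z,Az)$ satisfies $\|Z\|\le\Lambda$ and $\|G_kZ\|\le\varepsilon$.

Define the constants

$$\mu=\frac{s_1}{s_1-a_1},\qquad\sigma=\frac{\mu\Lambda}{b_1}-\mu-1,\qquad\tau_\pm=\frac{\sigma-\mu\pm1}{\mu}.$$

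Lemma 2.3(i) gives $\mu>1$ and $\sigma\ge\mu-1>0$. For $\omega\in\Delta_m$ and $X\in V$, set

$$D_\omega X=P_V\sum_k\omega_kG_kX,\qquad S_\omega X=X+\tau_+D_\omega X,\qquad E_\omega(X)=\sum_k\omega_k\|G_kX\|^2 .$$

The algorithm will search for the unknown vectors $v_k^*=Z+\tau_-P_VG_kZ$. The next lemma shows that it suffices to guess their average $v^*_\omega=Z+\tau_-D_\omega Z$ with relative error $\kappa$, as far as $E_\omega$ is concerned.

**Lemma 3.2.** *We have $\tau_+>\tau_->0$. For all $\omega\in\Delta_m$ and $X\in V$,*

$$E_\omega(X)\le\rho(\kappa)^2+\frac{\mu^2}{4\sigma}\Big(\|S_\omega X-v_\omega^*\|^2-\kappa^2\|v_\omega^*\|^2\Big). \tag{3.2}$$

*Proof.* We use the elementary inequalities

$$(p+q)^2\le\frac{\mu}{\mu-1}p^2+\mu q^2,\qquad\langle u,u'\rangle\le\frac1{4\sigma}\|\sigma u+u'\|^2. \tag{3.3}$$

They are equalities when $\mu q=p+q$ and $u'=\sigma u$, respectively. Applying them in turn to (1.2) gives

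$$\begin{aligned}F_\kappa(b)&\le\frac{\mu}{\mu-1}(\varepsilon^2-b^2)+b^2+\kappa^2b\big(\mu\Lambda-(\mu+1)b\big)\\&\le\frac{\mu}{\mu-1}(\varepsilon^2-b^2)+b^2+\frac{\kappa^2\mu^2}{4\sigma}(\Lambda+\tau_-b)^2=:\Theta(b).\end{aligned}$$

By the choice of $\mu$ and $\sigma$, both steps are equalities at the interior point $b_1$. Hence $\Theta'(b_1)=F'_\kappa(b_1)=0$. Since $\mu(\Lambda+\tau_-b_1)=2\sigma b_1$, this reads $\kappa^2\mu\tau_-=2/(\mu-1)$. Thus $\tau_->0$, and so $\Theta'(0)>0$. As $\Theta'$ is affine and vanishes at $b_1>0$,

$$\Theta(b)\le\Theta(b_1)=\rho(\kappa)^2\qquad\text{for all }b\in\mathbb R. \tag{3.4}$$

Now put $u=D_\omega X$, $e=D_\omega Z$ and $b=\|e\|$, and define $s,a\ge0$ by

$$s^2=\sum_k\omega_k\|G_kX-u\|^2,\qquad a^2=\sum_k\omega_k\|G_kZ-e\|^2.$$

The vectors $\sum_k\omega_k(G_kX-u)$ and $\sum_k\omega_k(G_kZ-e)$ are orthogonal to $V$. Therefore $E_\omega(X)=s^2+\|u\|^2$ and $a^2+b^2\le\varepsilon^2$. The same orthogonality, the triangle inequality and firm nonexpansiveness give

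$$(s-a)^2+\|u-e\|^2\le\sum_k\omega_k\|G_kX-G_kZ\|^2\le\langle u-e,X-Z\rangle .$$

Using (3.3) and $\|u\|^2=b^2+\langle u-e,u+e\rangle$, we obtain

$$\begin{aligned}E_\omega(X)&\le\frac{\mu}{\mu-1}a^2+b^2+\big\langle u-e,\ \mu(X-Z)-(\mu-1)u+(\mu+1)e\big\rangle\\&\le\frac{\mu}{\mu-1}(\varepsilon^2-b^2)+b^2+\frac{\mu^2}{4\sigma}\|S_\omega X-v^*_\omega\|^2 .\end{aligned}$$

Since $\|v_\omega^*\|\le\Lambda+\tau_-b$, inequality (3.4) yields (3.2). ∎

Guessing the $m$ vectors $v_k^*$ independently would multiply the exponent by $m$. We avoid this with one family of guesses that makes progress for every weight $\omega$.

Fix a small $\eta\in(0,1)$ and put

$$B=\Lambda+\tau_-\varepsilon,\qquad L=\lceil\eta^{-2}\rceil,\qquad\Gamma=\Gamma_L,\qquad J=\lfloor B/\eta\rfloor+1 .$$

A *candidate* is a tuple $v=(v_1,\dots,v_m)\in V^m$ with all $\|v_k\|\le B$. In particular $v^*$ is a candidate. A point $p\in V$ *covers $v$ at $\omega$* if

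$$\|p-v_\omega\|\le\sqrt{\kappa^2+\eta}\,\big(\|v_\omega\|+\eta\big).$$

Let $\nu(v_\omega)$ be the least multiple of $\eta$ strictly greater than $\|v_\omega\|$. It takes at most $J$ values. For $\xi$ in the unit ball of $V$, define

$$p_\omega(v,\xi)=c^2v_\omega+\kappa c\,\nu(v_\omega)\,\xi .$$

**Lemma 3.3.** *Suppose that $|\Gamma|(1-\eta^2)^{(d-1)/2}\le1/2$, and put*

$$\delta=\frac{\kappa^d}{4J|\Gamma|}\Big(1+\frac\eta{c^2}\Big)^{-d/2}.$$

*For every nonempty finite set $\mathcal C$ of candidates there are $v\in\mathcal C$ and $\|\xi\|\le1$ such that, for every $\omega\in\Gamma$, the point $p_\omega(v,\xi)$ covers at least $\delta|\mathcal C|$ members of $\mathcal C$ at $\omega$.*

*Proof.* Choose $v$ uniformly from $\mathcal C$ and, independently, $\xi$ uniformly from the unit ball. Let $\mathcal E$ be the event that $|\langle\xi,v_\omega\rangle|\le\eta\|v_\omega\|$ for all $\omega\in\Gamma$. By Lemma 2.2, $\mathbb P(\mathcal E)\ge1/2$. On $\mathcal E$, writing $\nu=\nu(v_\omega)$ and using $2\kappa c\le1$,

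$$\begin{aligned}\|p_\omega-v_\omega\|^2&\le\nu^2(\kappa^4+\kappa^2c^2+\eta)=\nu^2(\kappa^2+\eta),\\ \|p_\omega\|^2&\le\nu^2(c^4+\kappa^2c^2+\eta)=\nu^2(c^2+\eta).\end{aligned}$$

In particular, $p_\omega$ covers $v$ at $\omega$.

Fix $\omega\in\Gamma$ and one possible value $\nu$. Let $U$ be the set of points $p$ with $\|p\|^2\le\nu^2(c^2+\eta)$ that cover fewer than $\delta|\mathcal C|$ members of $\mathcal C$ at $\omega$. Given $v$ with $\nu(v_\omega)=\nu$, the point $p_\omega$ is uniform in a ball of radius $\kappa c\nu$. Let $W$ be the volume of that ball. Then

$$\begin{aligned}\mathbb P\{\mathcal E,\ \nu(v_\omega)=\nu,\ p_\omega\in U\}&\le\frac1{|\mathcal C|\,W}\sum_{v\in\mathcal C}\operatorname{vol}\{p\in U:p\text{ covers }v\text{ at }\omega\}\\&\le\frac{\delta\operatorname{vol}U}{W}\le\delta\,\frac{(c^2+\eta)^{d/2}}{(\kappa c)^d}=\frac1{4J|\Gamma|}.\end{aligned}$$

The sum over $\omega$ and $\nu$ is at most $1/4<\mathbb P(\mathcal E)$. Some outcome in $\mathcal E$ therefore has the required property. ∎

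---

**Algorithm 1**

**Initialization:** Choose an $\eta$-net $\mathcal N$ of the ball of radius $B$ in $V$, with $|\mathcal N|\le(1+2B/\eta)^d$. Put $\mathcal C_1=\mathcal N^m$ and $n=1$.

**Step 1:** Choose $v,\xi$ for $\mathcal C_n$ as in Lemma 3.3. Write $p_\omega=p_\omega(v,\xi)$.

**Step 2:** For each $\omega\in\Gamma$, find $X_\omega\in V$ with $\|S_\omega X_\omega-p_\omega\|\le\eta$.

**Step 3:** If some $X_\omega$ has $\operatorname{res}(X_\omega)\le r$, return it.

**Step 4:** Choose $\omega\in\Gamma$ maximizing $E_\omega(X_\omega)$. Obtain $\mathcal C_{n+1}$ from $\mathcal C_n$ by deleting the candidates that $p_\omega$ covers at $\omega$.

**Step 5:** Increase $n$ by one and return to Step 1.

---

**Theorem 3.4.** *Let Assumption 1 hold with $N,M\ge1$ and $\log(NM)=o(d)$, and let $r>\rho(\kappa)$. For every sufficiently small $\eta$ and all sufficiently large $d$, Algorithm 1 returns a point of residual at most $r$ after at most*

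$$C_\eta\,d\,(NM)^{2L+2}\,(1+\eta/c^2)^{d/2}\,\kappa^{-d}$$

*calls. Here $C_\eta$ depends only on $\eta,\varepsilon,\Lambda,\kappa$.*

*Proof.* The hypothesis of Lemma 3.3 holds for large $d$, because $|\Gamma|\le m^L=e^{o(d)}$. Below, $B_1,C_1,C_2$ depend only on $\varepsilon,\Lambda,\kappa$.

*Cost of a round.* The map $D_\omega$ is monotone and nonexpansive on $V$. Hence $S_\omega$ is $1$-strongly monotone and $(1+\tau_+)$-Lipschitz. It is a bijection of $V$, and

$$\|X-X'\|\le\|S_\omega X-S_\omega X'\|. \tag{3.5}$$

In particular,

$$\|S_\omega^{-1}p-Z\|\le\|p\|+\Lambda+\tau_+\varepsilon. \tag{3.6}$$

The map $X\mapsto X-(1+\tau_+)^{-2}(S_\omega X-p_\omega)$ is a contraction with factor $\sqrt{1-(1+\tau_+)^{-2}}$, and $\|p_\omega\|\le2B+1$. Iterating it from $0$ produces $X_\omega$ in a number of steps independent of $d,N,M$. A round therefore costs $O_\eta((N+M)|\Gamma|)$ calls.

*Some weight captures the largest residual.* We claim that in every round some $\omega\in\Gamma$ satisfies

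$$\sqrt{E_\omega(X_\omega)}\ge\operatorname{res}(X_\omega)-2C_1\eta. \tag{3.7}$$

For $\omega\in\Delta_m$, put $\bar p_\omega=c^2v_\omega+\kappa c\|v_\omega\|\xi$. Then

$$\|\bar p_\omega\|\le2B,\qquad\|\bar p_\omega-p_\omega\|\le\eta,\qquad\|\bar p_\omega-\bar p_{\omega'}\|\le2\|v_\omega-v_{\omega'}\| .$$

By (3.5), $\bar X_\omega=S_\omega^{-1}\bar p_\omega$ depends continuously on $\omega$. By (3.6),

$$\beta_k(\omega):=\|G_k\bar X_\omega\|\le B_1:=2B+\Lambda+(\tau_++1)\varepsilon .$$

Brouwer's theorem gives a fixed point $\pi$ of $\omega\mapsto P_{\Delta_m}(\omega+\beta(\omega))$. It satisfies $\langle\beta(\pi),\omega-\pi\rangle\le0$ for all $\omega\in\Delta_m$. Writing $\bar X=\bar X_\pi$, we conclude that

$$\|G_k\bar X\|=\operatorname{res}(\bar X)\qquad\text{for all }k\in\operatorname{supp}\pi .$$

Apply Lemma 2.1 to the vectors $(v_k,P_VG_k\bar X)$, whose norms are at most $2B_1$. We obtain $\omega\in\Gamma$ with $\operatorname{supp}\omega\subset\operatorname{supp}\pi$ and

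$$\|v_\omega-v_\pi\|\le2B_1\eta,\qquad\|D_\omega\bar X-D_\pi\bar X\|\le2B_1\eta .$$

By (3.5),

$$\begin{aligned}\|X_\omega-\bar X\|&\le\|S_\omega X_\omega-\bar p_\omega\|+\|\bar p_\omega-\bar p_\pi\|+\|S_\pi\bar X-S_\omega\bar X\|\\&\le(2+4B_1+2\tau_+B_1)\eta=:C_1\eta .\end{aligned}$$

Each $G_k$ is nonexpansive. Hence $\|G_kX_\omega\|\ge\operatorname{res}(X_\omega)-2C_1\eta$ for $k\in\operatorname{supp}\omega$, which proves (3.7).

*One candidate is never deleted.* Choose $\hat v\in\mathcal C_1$ with $\|\hat v_k-v_k^*\|\le\eta$ for all $k$. If $p_\omega$ covers $\hat v$ at $\omega$, then

$$\|S_\omega X_\omega-v^*_\omega\|\le2\eta+\sqrt{\kappa^2+\eta}\,\big(\|v_\omega^*\|+2\eta\big).$$

Since $\|v^*_\omega\|\le B$, Lemma 3.2 then gives $E_\omega(X_\omega)\le\rho(\kappa)^2+C_2\eta$. Take $\eta$ so small that

$$\sqrt{\rho(\kappa)^2+C_2\eta}+2C_1\eta\le r .$$

If a round reaches Step 4, then (3.7) shows that the selected weight has $\sqrt{E_\omega(X_\omega)}>r-2C_1\eta$. So $p_\omega$ does not cover $\hat v$ at that weight.

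*Number of rounds.* After $n$ executions of Step 4,

$$1\le|\mathcal C_{n+1}|\le(1-\delta)^n(1+2B/\eta)^{md}.$$

Thus $n\le\delta^{-1}md\log(1+2B/\eta)$. Multiplying $n+1$ by the cost of a round gives the stated bound. ∎

### 3.2. The lower bound

Write points of $\mathbb R^d$ as $(t,y)\in\mathbb R\times\mathbb R^{d-1}$. We construct two functions. The first forces a large residual when $\|y\|\ge cb_1$, and the second does so when $\|y\|\le cb_1$.

Apply the equality case of Lemma 2.3(ii) with $\kappa\Lambda$ in place of $\Lambda$. It gives $a_2,b_2>0$ with $a_2^2+b_2^2=\varepsilon^2$, $b_2\le\kappa\Lambda/2$ and

$$s_2:=a_2+\sqrt{b_2(\kappa\Lambda-b_2)}=\sqrt{\varepsilon^2+\kappa\varepsilon\Lambda}\ \ge\rho(\kappa). \tag{3.8}$$

The following functions on $\mathbb R^2$ are convex, and nondecreasing in $n$:

$$\begin{aligned}\Phi_1(t,n)&=s_1(t+s_1)_++cb_1n,\\ \Phi_2(t,n)&=\max\big\{s_2(t+s_2)_+,\ a_2(t+s_2)+b_2\big(cn-(1-\kappa)\Lambda\big)\big\}.\end{aligned}$$

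For a unit vector $w\in\mathbb R^{d-1}$, put

$$\begin{aligned}n_w(y)&=\max\{\langle u,y\rangle:\|u\|\le1,\ \langle u,w\rangle\le c\},\\ \ell_1(t,y)&=a_1(t+s_1)+b_1\langle w,y\rangle,\\ \ell_2(t,y)&=a_2(t+s_2)+b_2\big(\langle w,y\rangle-(1-\kappa)\Lambda\big).\end{aligned}$$

For $q=1,2$, define the convex Lipschitz functions

$$\varphi_q(t,y)=\Phi_q(t,\|y\|),\qquad\varphi_{q,w}(t,y)=\max\{\Phi_q(t,n_w(y)),\ \ell_q(t,y)\}.$$

The function $\varphi_q$ does not depend on $w$. Call $(t,y)$ *uninformative* if $\langle w,y\rangle\le c\|y\|$.

**Lemma 3.5.** *For $q=1,2$ the following hold.*

(i) *$\|Q_{\varphi_{q,w}}(0,\Lambda w)\|=\varepsilon$.*

(ii) *At an uninformative point, a call to $\varphi_{q,w}$ with any $\gamma>0$ has the same answer as the call to $\varphi_q$.*

(iii) *If $t\ge0$, then $\max\{\|Q_{\varphi_1}(t,y)\|,\|Q_{\varphi_2}(t,y)\|\}\ge\rho(\kappa)$ for every $y$.*

*Proof.* (i) Consider the point $P_q=(-a_q,(\Lambda-b_q)w)$, where $n_w$ takes the value $c(\Lambda-b_q)$. At $P_1$, (3.1) gives

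$$\ell_1-\Phi_1=\kappa^2b_1(\Lambda-b_1)-(s_1-a_1)^2=0 .$$

At $P_2$, (3.8) gives

$$\ell_2=a_2(s_2-a_2)+b_2(\kappa\Lambda-b_2)=s_2(s_2-a_2).$$

This equals the first entry of $\Phi_2$. It is at least the second entry, because $c^2\le1$.

In both cases the affine minorant $\ell_q$ touches $\varphi_{q,w}$ at $P_q$. Hence $(a_q,b_qw)\in\partial\varphi_{q,w}(P_q)$. This vector has norm $\varepsilon$, and $P_q+(a_q,b_qw)=(0,\Lambda w)$.

(ii) Let $(t_0,y_0)$ be uninformative. Put $u=y_0/\|y_0\|$, or $u=0$ if $y_0=0$, and define

$$\Pi=\mathbb R\times\mathbb R_+u,\qquad\psi(t,y)=\Phi_q(t,\langle u,y\rangle_+).$$

Since $\langle u,w\rangle\le c$, we have $\langle u,y\rangle_+\le n_w(y)\le\|y\|$, with equalities on $\Pi$. On $\Pi$ we also have $\ell_q\le\varphi_q$, because $\langle w,y\rangle\le c\|y\|$ there and $0\le a_1\le s_1$. Thus $\psi$ is a minorant of both $\varphi_q$ and $\varphi_{q,w}$, and all three functions agree on $\Pi$.

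Moreover, $\psi\circ P_\Pi=\psi$ and $(t_0,y_0)\in\Pi$. Therefore $\operatorname{prox}_{\gamma\psi}(t_0,y_0)$ lies in $\Pi$. It is then also the proximal point for $\varphi_q$ and for $\varphi_{q,w}$, with the same function value.

(iii) If $\|y\|\ge cb_1$, then $Q_{\varphi_1}(t,y)=(s_1,cb_1y/\|y\|)$, which has norm $\rho(\kappa)$. If $\|y\|\le cb_1$, then

$$c\|y\|\le(1-\kappa^2)\Lambda/2\le(1-\kappa)\Lambda .$$

Since $a_2\le s_2$, the first entry of $\Phi_2$ is active at $(t-s_2,y)$, and $(s_2,0)$ is a subgradient there. Hence $Q_{\varphi_2}(t,y)=(s_2,0)$, and (3.8) applies. ∎

**Theorem 3.6.** *Under Assumption 1, if $N\ge4$, $M\ge2$ and $r<\rho(\kappa)$, then $T_d(r)+1\ge\kappa^{-(d-2)}$.*

*Proof.* Let $K=\sqrt{1+\alpha^2}$, $H_2=\mathbb R^d$ and $A(t,y)=(0,\alpha y)$. For $q=1,2$, put

$$f_q(t,y)=\frac{\varphi_{q,w}(Kt,Ky)}{K^2},\qquad f_{q+2}(t,y)=f_q(-t,y),\qquad g_q(u)=\frac{\alpha^2}{K^2}\,\varphi_{q,w}\Big(\frac{Ku}\alpha\Big).$$

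Let all remaining functions be zero. Then

$$Q_{f_q}(t,y)=\frac1KQ_{\varphi_{q,w}}(Kt,Ky),\qquad Q_{g_q}(A(t,y))=\frac\alpha KQ_{\varphi_{q,w}}(0,Ky).$$

By Lemma 3.5(i), the point $z=(0,Rw)$ has $\operatorname{res}(z)^2=\varepsilon^2(1+\alpha^2)/K^2=\varepsilon^2$. So Assumption 1 holds for every $w$.

Let $x=(t,y)$ be uninformative. One of $t$ and $-t$ is nonnegative, so Lemma 3.5(ii) and (iii) give

$$\operatorname{res}(x)^2\ge\frac{\rho(\kappa)^2}{K^2}+\frac{\alpha^2\rho(\kappa)^2}{K^2}>r^2 .$$

Now take a method with at most $T$ calls and fix its random choices. Run it with $\varphi_q$ in place of $\varphi_{q,w}$. Its query points and its output are at most $T+1$ points, none of which depends on $w$.

Choose $w$ uniformly on the unit sphere of $\mathbb R^{d-1}$. By Lemma 2.2, all these points are uninformative except with probability at most $\frac12(T+1)\kappa^{d-2}$. When they are, Lemma 3.5(ii) shows inductively that the run on the true problem is identical, and its output has residual greater than $r$.

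Averaging over the random choices of the method, a success probability of at least $1/2$ for every $w$ forces $(T+1)\kappa^{d-2}\ge1$. ∎

*Proof of Theorem 3.1.* Put $\kappa_0=\rho^{-1}(r)$ if $r<\rho(1)$, and $\kappa_0=1$ otherwise. Apply Theorem 3.4 with $\kappa<\kappa_0$, let $\eta\downarrow0$, and then let $\kappa\uparrow\kappa_0$. The upper limit is at most $-\log\kappa_0$, even for deterministic methods. If $\kappa_0=1$, the lower limit is trivially at least $0$. Otherwise, apply Theorem 3.6 and let $\kappa\downarrow\kappa_0$. ∎

**Remark 3.7.** (i) Theorem 3.4 uses only firm nonexpansiveness. The same exponent therefore holds for split systems of maximal monotone inclusions, with resolvents in place of proximal operators. Neither the subdifferential structure nor function values lower it.

(ii) Suppose only that $N\ge2$ and $M\ge1$. Keep the function $\varphi_{1,w}$ alone, and take $b_1$ in (3.1) to be a maximizer of $F_1$. For $t\ge0$, the first coordinate of $Q_{\varphi_1}(t,y)$ is $s_1\ge\kappa\rho(1)$. The proof of Theorem 3.6 then applies whenever $r<\kappa\rho(1)$. By Lemma 2.3(iv), this level is within $\varepsilon$ of $\rho(\kappa)$. We have not determined the exact exponent for $N\le3$ or $M=1$.

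(iii) Algorithm 1 establishes an oracle bound and is not a practical solver. It stores a very large candidate set and requires $A$, $\varepsilon$ and $R$.

## 4. Numerical example

**Example 4.1.** Let $\varepsilon=0.01$ and $\Lambda=1$, with $N$ and $M$ as in Theorem 3.1. Table 1 lists the base $\theta$ in a cost of $\theta^de^{o(d)}$ calls. The entries are rounded evaluations of the formulas, not results of running an algorithm.

**Table 1.** Base of the exponential cost of reaching residual $r$.

| Target $r=\rho(\kappa)$ | 0.1005 | 0.0523 | 0.0294 | 0.0170 |
|---|---|---|---|---|
| Optimal base $1/\kappa$ | 1 | 2 | 4 | 10 |
| Exhaustive search, $\Lambda/(r-\varepsilon)$ | 11.0 | 23.6 | 51.6 | 143 |

Although a point of residual at most $0.01$ exists, reaching about $0.052$ requires $2^{d+o(d)}$ calls in the worst case, and that many suffice.

## Conclusions

For nearly consistent split systems with $N\ge4$, $M\ge2$ and $\log(NM)=o(d)$, the curve (1.2) gives the exact exponential rate of the oracle complexity at every fixed residual level above $\varepsilon$. In this range the rate does not depend on the number of functions, and it is the same for deterministic and randomized methods. We leave open the exact rate for fewer functions, and whether the running time can be brought down to the same exponential rate.
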